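# Regression adjustment in covariate-adaptive randomized experiments when missingness may depend on earlier assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized trials often adjust for baseline covariates that are only partly recorded. Existing theory justifies this when the missing indicators are fixed before assignment and unrelated to the history of the trial. Under covariate-adaptive randomization, however, earlier assignments predict the next one, so a record completed before assignment can still be correlated with it. We ask what incomplete covariates are worth when all that is known about their missingness is that it precedes assignment. We show that single imputation and the missing indicator method can then be inconsistent. We derive the efficiency bound for the average treatment effect, and we attain it with an estimator that gives asymptotically exact confidence intervals under every such missingness mechanism. Unlike the known bounds, this one depends on how predictable the design is. Whenever the incomplete covariates are prognostic, permuted blocks and biased coins are strictly less efficient than simple randomization. Finally, we obtain an explicit formula under a constant treatment effect and evaluate it for common designs.

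## 1 Introduction

Balance in a sequential trial is bought with predictability, as Blackwell and Hodges (1957) observed. Permuted blocks, the biased coin (Efron, 1971) and minimization (Pocock and Simon, 1975) all favor the arm that has fallen behind. The usual concern is that investigators may exploit this when they select patients (Berger and Exner, 1999). Enrolling every eligible patient removes that concern.

A separate literature shows that the choice among these designs does not affect the precision of a properly adjusted estimator of the average treatment effect (ATE). Ma, Tu and Liu (2022) showed this for linear adjustment. Rafi (2023) showed that the efficiency bound under stratified designs is that of Hahn (1998). Armstrong (2022) and Li and Simchi-Levi (2026) obtained bounds of the same form for general sequential experiments.

For incomplete covariates, White and Thompson (2005), Zhao and Ding (2024) and Song, Hughes and Ye (2024) justified single imputation and the missing indicator method. Fu, Ma and Liu (2025), hereafter FML, extended this theory to covariate-adaptive randomization, with Fisher's, Lin's and tyranny-of-the-minority (ToM) regressions. These results require that treatment not affect missingness, and collecting covariates before assignment is regarded as sufficient for that.

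However, FML also take the missing indicators to be independent across units and unrelated to earlier assignments. Early collection does not guarantee this. In an open-label trial, a clinician who expects the next patient to receive surgery may be more careful to order a baseline scan. Staff who are busy treating the previous patient may leave the next form unfinished. In both cases no patient is selected, and no patient's treatment affects that patient's own record. To our knowledge, the consequences for regression adjustment have not been studied.

We allow missingness to depend arbitrarily on the unit and on the whole history of the trial, and we obtain three results.

1. Every estimator of FML that gains from the incomplete covariates can be inconsistent under a predictable design.
2. Part of the gain can be recovered, and we determine exactly how much, through a lower bound and an estimator that attains it.
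3. The bound increases with the spread of the conditional assignment probabilities, so the usual invariance to the design fails.

Several ingredients are known. Centering treatment at its assignment probability is standard (Robins, Mark and Newey, 1992). Berger (2005) used that probability to correct selection bias. Berger and Exner (1999) used its within-arm association with the outcome as a diagnostic, and here that association turns out to be needed for efficiency. To handle arbitrary histories we borrow the variance-spending idea of L. D. Fisher (1998).

Section 2 sets out the framework, and Section 3 examines the existing missingness processing methods. Section 4 contains the main results, and Section 5 evaluates them for common designs. Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Framework and notation

Units $i=1,\ldots,n$ arrive in order. Unit $i$ has potential outcomes $Y_i(1),Y_i(0)$, covariates $X_i\in\mathbb R^p$ and a stratum label $B_i\in\{1,\ldots,K\}$, with $p$ and $K$ fixed. Write $W_i=(Y_i(1),Y_i(0),X_i,B_i)$ and $p_{[k]}=P(B_i=k)$, and let $[k]$ be the set of units in stratum $k$. The assignment is $A_i\in\{0,1\}$, the outcome is $Y_i=Y_i(A_i)$, and the ATE is $\tau=E\{Y_i(1)-Y_i(0)\}$.

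Let $M_{ij}=1$ if $X_{ij}$ is missing. A fixed, possibly empty, subvector $X_{i,\mathrm{ccov}}$ is never missing. Put
$$
V_i=(B_i,X_{i,\mathrm{ccov}}),\qquad U_i=\big(B_i,\;M_i,\;\{(1-M_{ij})X_{ij}\}_{j\le p}\big).
$$
We call $U_i$ the *record* of unit $i$, and we observe $(U_i,A_i,Y_i)$. A record is *blank*, written $R_i=1$, if all covariates outside $X_{i,\mathrm{ccov}}$ are missing. A blank record is a function of $V_i$. Let $\mathcal F_i$ be generated by $(W_j,M_j,A_j)$, $j\le i$.

**Assumption 1.** The $W_i$ have a common law, which may depend on $n$, and $W_i$ is independent of $\mathcal F_{i-1}$. The moments $EY_i^4(a)$ are bounded. The $p_{[k]}$ and $\sum_aE\,\mathrm{var}\{Y_i(a)\mid B_i\}$ are bounded away from zero.

**Assumption 2.** $P(A_i=1\mid\mathcal F_{i-1},W_i,M_i)=\Pi_i$, where $\Pi_i$ is a known function of $B_1,\ldots,B_i$ and $A_1,\ldots,A_{i-1}$.

**Assumption 3.** There are $\kappa\in(0,1/2]$ and distributions $G_1,\ldots,G_K$ on $[0,1]$, each with mean $\pi\in(0,1)$, such that
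$$
\max_{k\le K,\;t\le n}\;\sup_{h}\Big|\sum_{i\le t,\,i\in[k]}\Big\{h(\Pi_i)-\int h\,dG_k\Big\}\Big|=O_p(n^{1-\kappa}),
$$
where the supremum is over 1-Lipschitz functions.

Assumptions 1–3 form our model. They leave the law of $M_i$ given $(\mathcal F_{i-1},W_i)$ unrestricted. Since $M_i$ is determined before $A_i$ is drawn, FML's condition $M_i(1)=M_i(0)$ holds.

Assumption 3 concerns the design alone. It holds with $\kappa=1/2$ if $\Pi_i$ takes finitely many values, has long-run mean $\pi$ in each stratum, and the design regenerates in cycles whose lengths have finite variance. This covers simple randomization and, stratum by stratum, permuted blocks and Efron's coin. It also covers minimization with equal allocation, a quadratic imbalance measure and a biased coin. There the weighted norm of the marginal imbalances has bounded steps and negative drift outside a finite set.

We require validity throughout the model, and we measure efficiency in the favorable case studied by FML.

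**Assumption 4.** The pairs $(W_i,M_i)$ have a fixed common law $P$, and $(W_i,M_i)$ is independent of $\mathcal F_{i-1}$. For some $\epsilon>0$, $P\{R_i=1\mid V_i,Y_i(a)\}\ge\epsilon$ for $a=0,1$.

With one incomplete covariate, the last condition says that any unit may have it missing. The condition also holds in FML's simulations.

**Notation.** Variables without a unit subscript refer to a *reference unit*. Draw $W$, together with $M$ under Assumption 4. Then draw $\Pi\sim G_B$ and $A\sim\mathrm{Bernoulli}(\Pi)$, and set $Y=Y(A)$. Thus $(\Pi,A)$ is independent of $(W,M)$ given $B$. Let $E_k$ and $E_{ka}$ denote expectations given $B=k$ and given $(B,A)=(k,a)$. With $\bar\pi=1-\pi$, define
$$
\eta_k=\frac{E_k\{\Pi(1-\Pi)\}}{\pi\bar\pi}=1-\frac{E_k(\Pi-\pi)^2}{\pi\bar\pi}.
$$
This is the unpredictable share of the variance of an assignment. For $S\in\{B,V,U\}$, let $\mu_a(S)=E\{Y(a)\mid S\}$ and
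$$
\psi_S=\frac A\pi\{Y-\mu_1(S)\}-\frac{1-A}{\bar\pi}\{Y-\mu_0(S)\}+\mu_1(S)-\mu_0(S)-\tau,\qquad \sigma_S^2=E\psi_S^2 .
$$
Then $\sigma_V^2$ is Hahn's bound with the complete covariates, and $\sigma_U^2$ is his bound with the whole record. We write $\psi=\psi_B$ and $Y^\circ=\bar\pi Y(1)+\pi Y(0)$.

## 3 Missingness processing

FML consider three vectors of regressors $U_{i,\dagger}$.

- Complete covariate analysis (CCOV) uses $X_{i,\mathrm{ccov}}$.
- Single imputation (IMP) fills each gap with a constant or with the observed mean of that covariate.
- The missing indicator method (MIM) adds $M_i$ to the regressors of IMP.

Each is combined with Fisher's regression (for $\pi=1/2$), Lin's regression or ToM regression, with stratum-common or stratum-specific coefficients. In terms of stratum-arm sample means, all eighteen estimators have the form
$$
\hat\tau=\sum_k\omega_k\big\{\bar Y_{[k]1}-\bar Y_{[k]0}-(\bar U_{[k]1,\dagger}-\bar U_{[k]0,\dagger})^\top\hat\beta_{k,\dagger}\big\}.\tag{1}
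$$
Here $\omega_k\to p_{[k]}$ in probability, and $\hat\beta_{k,\dagger}$ is a continuous function of the stratum-arm proportions and the first two sample moments.

Under Assumption 4, $\hat\beta_{k,\dagger}$ tends to the least-squares coefficient $\beta_{k,\dagger}$ of $Y^\circ$, pooled over strata or within stratum $k$. This coefficient minimizes the asymptotic variance in its class. FML denote the resulting variances by $\sigma_\dagger^2$ and $\sigma^2_{\dagger,\mathrm{ss}}$.

In Propositions 1 and 2, the law of $W$ is fixed and $E\|X\|^4<\infty$. The within-stratum covariance matrices of $X_{\mathrm{ccov}}$, and under Assumption 4 those of $U_\dagger$, are positive definite.

**Proposition 1.** *Suppose that Assumptions 1–4 hold and that $\eta_k<1$ for all $k$. Take any IMP or MIM estimator whose asymptotic variance is smaller than that of its CCOV counterpart. For small $\delta>0$, there is a modified mechanism that blanks each record with probability at most $\delta$, changes nothing else, and satisfies Assumptions 1–3. Under it the estimator converges in probability to $\tau+b\delta+o(\delta)$, where $b>0$.*

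Proposition 1 shows that each of these efficiency gains comes with a possible bias. The CCOV estimators are unaffected, because they do not involve $M_i$. The question is whether the incomplete covariates must therefore be discarded.

## 4 Regression adjustment

### 4.1 Adjustment for the unpredictable imbalance

A record can be correlated with $\Pi_i-\pi$, but not with $A_i-\Pi_i$. This suggests adjusting for the incomplete covariates only along $A_i-\Pi_i$. Let $\hat\tau_{\mathrm{ccov}}$ be the stratum-specific ToM estimator with CCOV. Using the stratum-specific ToM coefficients, and imputing zeros, define
$$
\hat\tau_{\mathrm{lin}}=\hat\tau_{\mathrm{ccov}}-\frac1{n\pi\bar\pi}\sum_{i=1}^n(A_i-\Pi_i)\hat d_i,
$$
$$
\hat d_i=(U_{i,\mathrm{mim}}-\bar U_{[k],\mathrm{mim}})^\top\hat\beta_{k,\mathrm{mim}}-(X_{i,\mathrm{ccov}}-\bar X_{[k],\mathrm{ccov}})^\top\hat\beta_{k,\mathrm{ccov}},\qquad i\in[k].
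$$

**Proposition 2.** *Under Assumptions 1–3, $\hat\tau_{\mathrm{lin}}-\tau=O_p(n^{-1/2})$ whenever the fitted coefficients are $O_p(1)$. If Assumption 4 also holds and $\eta_k=\eta$ for all $k$, then*
$$
\sqrt n(\hat\tau_{\mathrm{lin}}-\tau)\xrightarrow{d}N\{0,\;\eta\,\sigma^2_{\mathrm{mim,ss}}+(1-\eta)\,\sigma^2_{\mathrm{ccov,ss}}\}.
$$

Thus a fraction $\eta$ of the gain of MIM is easy to keep. This is generally not the most that can be kept, even when the linear model is correct.

### 4.2 The efficiency bound

Missingness that depends on $\Pi$ preserves three conditional independences in the reference unit:
$$
A\perp V\mid B,\qquad \Pi\perp(V,Y)\mid(A,B),\qquad A\perp U\mid\Pi .
$$
Their linearizations define the set $\mathcal T$ of mean-zero, square-integrable functions $s(\Pi,A,U,Y)$ such that

- (T1) $E(s\mid A,V)=E(s\mid V)$;
- (T2) $E(s\mid\Pi,A,V,Y)=E(s\mid A,V,Y)$;
- (T3) $E(s\mid\Pi,A,U)=E(s\mid\Pi,U)$.

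Under Assumption 4, define
$$
\sigma_G^2=\sup_{s\in\mathcal T}\{2E(\psi s)-Es^2\}.\tag{2}
$$
This is the squared norm of the projection of $\psi$ on $\mathcal T$. Let $z$ be the $1-\alpha/2$ standard normal quantile.

**Theorem 1.** *Suppose that Assumptions 1–4 hold with law $P$.*

*(i) For every $\delta>0$ there are experiments $P_{n,h}$, $h\in\mathbb R$, with the same design and with ATEs $\tau_{n,h}$, that satisfy Assumptions 1–3. Their observed-data laws are contiguous to that under $P$, and every estimator satisfies*
$$
\sup_{H\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ nE_{n,h}(\hat\tau-\tau_{n,h})^2\ge\sigma_G^2-\delta .
$$

*(ii) Suppose that a confidence interval has asymptotic coverage at least $1-\alpha$ whenever Assumptions 1–3 hold for this design. If $\sqrt n$ times its length tends in probability to $2z\sigma$ under $P$, then $\sigma\ge\sigma_G$.*

Theorem 1 applies to all procedures, including those that first test whether missingness is related to earlier assignments. The least favorable mechanisms use the past only through $\Pi_i$. The main step of the proof is to show that a dense subset of $\mathcal T$ arises from actual missingness mechanisms, acting on a population that does not change with the history.

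### 4.3 An efficient adjustment

Let $\varphi_1,\varphi_2,\ldots$ enumerate the indicators of boxes with rational corners, in the space indicated by the argument. For each stratum $k$, arm $a$, and integers $j\ge1$ and $r\ge0$, consider the control variates

- (C1) $I_{B=k}\,(A-\pi)\{\varphi_j(V)-E_k\varphi_j(V)\}$;
- (C2) $I_{B=k,A=a}\,(\Pi^r-E_{ka}\Pi^r)\{\varphi_j(V,Y)-E_{ka}\varphi_j(V,Y)\}$;
- (C3) $(A-\Pi)\,\Pi^r\varphi_j(U)$.

Family (C1) is ordinary adjustment for complete covariates, and (C3) extends Section 4.1. Family (C2) consists of Berger–Exner statistics. Their sample means estimate zero because no patients are selected.

One difficulty remains. A mechanism that reacts to past outcomes can change the variance of later terms according to the current error, which can invalidate ordinary studentization. We therefore fix the total variance in advance.

Let $\ell=\lceil\log n\rceil$ and $m=\lfloor n/\ell\rfloor$. Let $c$ be the vector of control variates with $j,r\le\ell$.

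**Step 1.** From units $1,\ldots,m$, estimate $\mu_a(k)$ and the expectations in (C1) and (C2) by sample means. Estimate $\tau$ by $\tilde\tau=m^{-1}\sum_{i\le m}\{\hat\mu_1(B_i)-\hat\mu_0(B_i)\}$. Substitute these estimates into $\psi$ and $c$ to obtain $\hat\psi_i$ and $\hat c_i$ for all units.

**Step 2.** Let $\hat\theta$ minimize
$$
\frac1m\sum_{i\le m}(\hat\psi_i-\theta^\top\hat c_i)^2+\frac{1+\|\theta\|^2}{\ell}.
$$
Let $\hat v$ be the minimum value, and put $\hat e_i=\hat\psi_i-\hat\theta^\top\hat c_i$.

**Step 3.** Let $N$ be the first $t\in(m,n-m]$ with $\sum_{m<i\le t}\hat e_i^2\ge n\hat v$, or $n-m$ if there is none. The last $m$ units spend any remaining variance, with weight
$$
w=\Big\{\Big(n\hat v-\sum_{m<i\le N}\hat e_i^2\Big)_+\Big/\sum_{i\le m}\hat\psi_i^2\Big\}^{1/2}.
$$
With $n^*=N-m+wm$, define
$$
\hat\tau_{\mathrm{eff}}=\tilde\tau+\frac1{n^*}\Big(\sum_{m<i\le N}\hat e_i+w\sum_{i>n-m}\hat\psi_i\Big),\qquad \hat\sigma=\frac{n\sqrt{\hat v}}{n^*}.
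$$

**Theorem 2.** *(i) Under Assumptions 1–3, $\sqrt n(\hat\tau_{\mathrm{eff}}-\tau)/\hat\sigma\xrightarrow{d}N(0,1)$ and $\hat\sigma=O_p(\log^5n)$.*

*(ii) If Assumption 4 also holds and $\sigma_G>0$, then $\hat\sigma^2\xrightarrow{P}\sigma_G^2$.*

Hence $\hat\tau_{\mathrm{eff}}\pm z\hat\sigma/\sqrt n$ has asymptotically exact coverage and attains the bound of Theorem 1. The mechanism may change with $n$, so the coverage is uniform over mechanisms. No smoothness or stationarity is needed for part (i), and $\Pi_i$ may equal zero or one.

### 4.4 Comparison of designs

Let $d=E(Y^\circ\mid U)-E(Y^\circ\mid V)$ and $\gamma_k=E_kd^2/(\pi\bar\pi)$, so that $\sigma_V^2-\sigma_U^2=\sum_kp_{[k]}\gamma_k$. We call the incomplete covariates *prognostic* in stratum $k$ if $\gamma_k>0$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold.*

*(i) We have $\sigma_U^2\le\sigma_G^2\le\sigma_V^2-\sum_kp_{[k]}\eta_k\gamma_k$. Moreover, $\sigma_G^2=\sigma_U^2$ if and only if $(1-\eta_k)\gamma_k=0$ for every $k$.*

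*(ii) If each $G_k'$ dominates $G_k$ in the convex order, then $\sigma_{G'}^2\ge\sigma_G^2$.*

*(iii) If $Y(1)=Y(0)+\tau$ and $0<\eta_k<1$ for all $k$, then*
$$
\sigma_G^2=\frac1{\pi\bar\pi}\min_f\ E\left[\frac{\mathrm{var}(f\mid U)}{\eta_B}+\frac{\mathrm{var}\{Y(0)-f\mid V\}}{1-\eta_B}\right],\tag{3}
$$
*where $f$ ranges over the square-integrable functions of $(V,Y(0))$. If also $\eta_k=\eta$ for all $k$ and $\sigma_U>0$, then*
$$
\sigma_G^2\le\Big(\frac{\eta}{\sigma_U^2}+\frac{1-\eta}{\sigma_V^2}\Big)^{-1}.\tag{4}
$$
*Equality holds in (4) when $V$ is constant and $Y(0)$ is binary.*

Under simple randomization $\eta_k=1$, so protection against history-dependent missingness costs nothing. Predictability in a stratum with prognostic incomplete covariates costs a strictly positive amount. As long as some randomness remains in that stratum, discarding those covariates is also strictly inefficient.

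Formula (3) splits the outcome into two parts. The part $f$ is analyzed with the unpredictable component of the assignment and adjusted for the whole record. The remainder is analyzed with the predictable component and adjusted for the complete covariates only. This improves the arithmetic mean in Proposition 2 to a harmonic mean or better.

## 5 Numerical study

The values in this section are calculated from the limiting formulas and are not simulation results.

### 5.1 Bias of the missing indicator method

Take one stratum, permuted blocks of four and $\pi=1/2$. Let $X=\pm1$ with equal probability, and let $Y(1)=Y(0)=X+\varepsilon$ with independent $\varepsilon\sim N(0,1)$. Let $X_i$ be missing with probability $0.2\{1+X_i\,\mathrm{sign}(\Pi_i-1/2)\}$.

Both arms have 20% missing values, so comparing the missing rates reveals nothing. Since $E|\Pi-1/2|=5/24$, the zero-imputed covariate has limiting mean $-1/12$ under treatment and $1/12$ under control. Its coefficient in Fisher's regression with MIM tends to $0.8/(0.8-1/144)$. The estimator therefore tends to $0.168$, although $\tau=0$. At $n=500$, this is about $1.7$ times the reported standard error.

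### 5.2 Efficiency of common designs

Consider a permuted block of size $b$ with $j$ places left. Then $\Pi$ is the treated fraction among those places, and its variance is $\pi\bar\pi(b-j)/\{j(b-1)\}$. Averaging over $j$ gives
$$
1-\eta=\frac1{b-1}\sum_{j=2}^b\frac1j .
$$
Under Efron's coin with probability $q$, the arms are unequal a fraction $1/(2q)$ of the time. Hence $1-\eta=(2q-1)^2/(2q)$.

Let $\rho^2=1-\sigma_U^2/\sigma_V^2$ be the share of variance that the incomplete covariates could remove. When (4) is an equality, $\sigma_G^2/\sigma_U^2=\{1-(1-\eta)\rho^2\}^{-1}$. Table 1 reports this ratio.

**Table 1.** Sample size needed for a given precision, relative to simple randomization.

| Design | $\eta$ | $\rho^2=0.2$ | $\rho^2=0.4$ | $\rho^2=0.6$ |
|---|---|---|---|---|
| Simple randomization | 1 | 1.00 | 1.00 | 1.00 |
| Efron's coin, $q=2/3$ | 0.917 | 1.02 | 1.03 | 1.05 |
| Blocks of six | 0.710 | 1.06 | 1.13 | 1.21 |
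| Blocks of four | 0.639 | 1.08 | 1.17 | 1.28 |
| Blocks of two | 0.500 | 1.11 | 1.25 | 1.43 |
| Any design, incomplete covariates discarded | – | 1.25 | 1.67 | 2.50 |

## 6 Discussions

Collecting covariates before assignment does not by itself justify IMP or MIM under a predictable design. When earlier assignments cannot influence baseline data collection, the recommendations of FML apply. Otherwise, the adjustment for incomplete covariates should use $A_i-\Pi_i$, and the trial should retain the probabilities $\Pi_i$. At the design stage, a mild biased coin preserves most of the value of these covariates, whereas small blocks lose a substantial part.

Our analysis has three limitations. First, $\hat\tau_{\mathrm{eff}}$ is built to show that the bound is attainable. Its finite-sample behavior has not been studied, and a short list of control variates would be preferable in a small trial. Second, the lower bound permits missingness that is not at random, and a smaller bound may hold if this is excluded. Third, we assume that patients are not selected. Selection would invalidate CCOV and the control variates (C1) and (C2) as well.

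# Supplementary material

## A Proofs

We write $\tilde O_p(a_n)$ for $O_p(a_n\ell^C)$ with some constant $C$. We use two published results.

**Martingale central limit theorem** (McLeish, 1974, Theorem 2.3). If a martingale difference array satisfies $E\max_i\xi_{ni}^2\to0$ and $\sum_i\xi_{ni}^2\xrightarrow{P}1$, then $\sum_i\xi_{ni}\xrightarrow{d}N(0,1)$.

**Local asymptotic minimax theorem** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, under $P_{n,0}$,
$$
\log(dP_{n,h}/dP_{n,0})=h\Delta_n-h^2J/2+o_p(1),\qquad \Delta_n\xrightarrow{d}N(0,J),\quad J>0,
$$
and that $\sqrt n(\tau_{n,h}-\tau_{n,0})\to h\dot\tau$. Then every estimator satisfies
$$
\sup_{H\ \mathrm{finite}}\liminf_n\max_{h\in H}E_{n,h}L\{\sqrt n(\hat\tau-\tau_{n,h})\}\ge EL\{N(0,\dot\tau^2/J)\}
$$
for $L(x)=x^2$ and for $L(x)=I_{|x|>x_0}$.

### A.1 Useful lemmas

**Lemma 1.** *Let $\phi$ range over $O(\ell^C)$ functions of $(\Pi,A,W,M)$. Suppose that each is a polynomial in $\Pi$ of degree $O(\ell)$, whose coefficients have uniformly bounded second moments. Under Assumptions 1–4,*
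$$
\max_\phi\max_{t\le n}\Big|\sum_{i\le t}(\phi_i-E\phi)\Big|=\tilde O_p(n^{1-\kappa}).
$$
*Assumption 4 is not needed if the functions do not involve $M$.*

*Proof.* We have $E(\phi_i\mid\mathcal F_{i-1},B_i)=h_{B_i}(\Pi_i)$, where each $h_k$ is a polynomial with Lipschitz constant $O(\ell^2)$. Put $\bar h_k=\int h_k\,dG_k=E_k\phi$, and write
$$
\phi_i-E\phi=\{\phi_i-h_{B_i}(\Pi_i)\}+\{h_{B_i}(\Pi_i)-\bar h_{B_i}\}+\{\bar h_{B_i}-E\phi\}.
$$
The first and third terms are martingale differences. By Doob's inequality and a union bound, their partial sums are $\tilde O_p(n^{1/2})$. Assumption 3 bounds the partial sums of the second term. ∎

**Lemma 2.** *Under Assumption 4, let $\mathcal C$ be the closed linear span of (C1)–(C3). Then $\sigma_G^2=\min_{c\in\mathcal C}E(\psi-c)^2$.*

*Proof.* Let $s\in\mathcal T$. A variate (C1) is a function of $(A,V)$ with mean zero given $V$, so it is orthogonal to $s$ by (T1). A variate (C2) is a function of $(\Pi,A,V,Y)$ with mean zero given $(A,V,Y)$. A variate (C3) is a function of $(\Pi,A,U)$ with mean zero given $(\Pi,U)$. These are orthogonal to $s$ by (T2) and (T3). Hence $\mathcal C\perp\mathcal T$.

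Let $\psi^*$ be the residual of $\psi$ after projection on $\mathcal C$. It has mean zero, and it suffices to show that $\psi^*\in\mathcal T$.

By density, $\mathcal C$ contains every square-integrable $(A-\Pi)g(\Pi,U)$. Every square-integrable function of $(\Pi,A,U)$ with mean zero given $(\Pi,U)$ has this form. This gives (T3).

Conditional expectation given $(B,\Pi,A)$ annihilates (C1) and (C2), and it maps (C3) into the closed subspace $\mathcal C_0=\{(A-\Pi)g(B,\Pi)\}$ of $\mathcal C$. Therefore $E(\psi^*\mid B,\Pi,A)=E(\psi\mid B)-c_0$ for some $c_0\in\mathcal C_0$. Since $0=E(\psi^*c_0)=-Ec_0^2$, we obtain
$$
E(\psi^*\mid B,\Pi,A)=E(\psi\mid B).\tag{5}
$$

Given $(B,A)=(k,a)$, the variables $\Pi$ and $(V,Y)$ are independent. Orthogonality to (C2) makes $E(\psi^*\mid\Pi,A,V,Y)$ orthogonal to every product of a centered function of $\Pi$ and a centered function of $(V,Y)$. It is therefore the sum of a function of $\Pi$ and a function of $(V,Y)$. By (5) the first summand is constant, which gives (T2).

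Finally, orthogonality to (C1) makes $E(\psi^*\mid A=1,V)-E(\psi^*\mid A=0,V)$ constant within each stratum. By (5) that constant is zero, which gives (T1). ∎

We next define *simple scores*. Take bounded functions $f_a(V,Y(a))$. Take functions $g_a(u,U,Y(a))$ that are polynomials in $u\in[0,1]$ with bounded coefficients. Require that
$$
E(f_1\mid V)=E(f_0\mid V)=:\bar f,\qquad E\bar f=0,\qquad E\{g_1(u)\mid U\}=E\{g_0(u)\mid U\}=:\bar g(u).
$$
With $q_a=P\{R=1\mid V,Y(a)\}\ge\epsilon$, put
$$
s_a(u)=(1-R)g_a(u)+\frac R{q_a}\big[f_a-E\{(1-R)g_a(u)\mid V,Y(a)\}\big].\tag{6}
$$
The simple score is $s=s_A(\Pi)$.

**Lemma 3.** *Under Assumption 4, for every $u$,*
$$
E\{s_a(u)\mid V,Y(a)\}=f_a,\qquad E\{s_1(u)\mid U\}=E\{s_0(u)\mid U\}.\tag{7}
$$
*Simple scores form a dense subset of $\mathcal T$, and*
$$
E(\psi s)=E\{f_1Y(1)\}-E\{f_0Y(0)\}.\tag{8}
$$

*Proof.* The first identity in (7) follows from (6). The second holds on $R=0$ by construction. On $R=1$ the record is a function of $V$, and
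$$
E\{Rs_a(u)\mid V\}=\bar f-E\{(1-R)\bar g(u)\mid V\}
$$
does not depend on $a$. Thus (7) holds, and it implies $s\in\mathcal T$. Also $E(\psi s)=E(\psi f_A)$. Expanding $\psi$ and using $E(f_a\mid V)=\bar f$ and $E\bar f=0$ gives (8).

For density, write (6) as $s=\Phi(f,g)$, where
$$
\Phi(f,g)=(1-R)g+Rq_A^{-1}\big[f-E\{(1-R)g\mid\Pi,A,V,Y\}\big].
$$
This map is continuous in $L^2$ because $q_A\ge\epsilon$. Let $s\in\mathcal T$ and $f=E(s\mid A,V,Y)$. On $R=1$, $s$ is a function of $(\Pi,A,V,Y)$, so (T2) gives $s=\Phi(f,s)$. It remains to approximate both arguments by functions of the permitted form.

By (T3), $s=E(s\mid\Pi,U)+\{s-E(s\mid\Pi,A,U)\}$. Approximate $E(s\mid\Pi,U)$ by $\bar g(\Pi,U)$ and $s$ by $s'$, both polynomial in $\Pi$ with bounded coefficients. Then $\bar g+s'-E(s'\mid\Pi,A,U)$ is a permitted $g$ close to $s$.

By (T1), $f=E(f\mid V)+\{f-E(f\mid A,V)\}$. Approximate $E(f\mid V)$ by a bounded mean-zero $\bar f(V)$, and $f$ by a bounded $f'(A,V,Y)$. Then $\bar f+f'-E(f'\mid A,V)$ is permitted and close to $f$. ∎

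**Lemma 4.** *Fix a simple score. For small $|t|$, there are a law $P_t$ for $W$ and missingness mechanisms $\lambda_t(\cdot\mid W,u)$, $u\in[0,1]$, with the following property. If $W\sim P_t$ and $M\sim\lambda_t(\cdot\mid W,u)$, then $(U,Y(a))$ has density $1+ts_a(u)$ with respect to its law under $P$, for $a=0,1$. The law $P_t$ does not depend on $u$.*

*Proof.* Draw $U$ from its law under $P$. Given $U$, draw $Y(1)$ and $Y(0)$ independently from their conditional laws, and set the missing entries of $X$ to zero. Let $Q$ be the resulting law of $(W,M)$, restricted to $R=0$, and let $Q_W$ be its $W$-margin.

Choose $b$ bounding $|g_1+g_0-\bar g|$ and $|f_a|$. Define the measure
$$
Q_u=[1+t\{g_1(u)+g_0(u)-\bar g(u)\}]\,Q .
$$
For small $|t|$ we have $0\le Q_u\le(1+|t|b)Q$. By conditional independence, the $(U,Y(a))$-margin of $Q_u$ has density $(1-R)\{1+tg_a(u)\}$ with respect to its law under $P$.

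Let $\nu_a$ be the measure on $(V,Y(a))$ with density
$$
1+tf_a-(1+|t|b)(1-q_a).
$$
It is nonnegative for small $|t|$, because $q_a\ge\epsilon$. Its $V$-margin has density $1+t\bar f-(1+|t|b)P(R=0\mid V)$, which is the same for both arms. We may therefore couple $\nu_1$ and $\nu_0$ conditionally on $V$. Setting the remaining entries of $X$ to zero gives a measure $\nu$ for $W$.

Put $P_t=(1+|t|b)Q_W+\nu$. Its $(V,Y(a))$-margin has density $1+tf_a$, so it is a probability measure. It dominates the $W$-margin of every $Q_u$.

For each nonblank pattern $\mathbf m$, let $\lambda_t(\mathbf m\mid W,u)=dQ_u(\cdot,\mathbf m)/dP_t$. These probabilities sum to at most one. Give the remainder to the blank pattern.

On $R=0$, the joint law of $(W,M)$ is $Q_u$, which has the required margins. On $R=1$, subtraction shows that $(V,Y(a))$ has density
$$
q_a+t\big[f_a-E\{(1-R)g_a(u)\mid V,Y(a)\}\big].
$$
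The corresponding density under $P$ is $q_a$. By (6), the ratio is $1+ts_a(u)$. ∎

### A.2 Proof of Proposition 1

Let $g(U)=U_\dagger^\top\beta_{B,\dagger}$, evaluated at the limiting imputed values. Let $g^*(V)$ be its value after the record is blanked, and put $x=g-g^*$. If $x=0$ almost surely, the limiting adjustment is a CCOV adjustment up to stratum constants, and it cannot improve on CCOV. Hence $E|x|>0$.

Generate $(W_i,M_i)$ from $P$. Before assignment, blank the record with probability
$$
\tfrac12\delta\,\{1+(\Pi_i-\pi)\,\mathrm{sign}(x_i)\}.
$$
Assumptions 1–3 still hold.

Given $(\mathcal F_{i-1},B_i,A_i)$, the mean of a function of the new record and the outcome is affine in $\Pi_i$. By the argument of Lemma 1, the stratum-arm sample moments converge, and their limits are within $O(\delta)$ of those under $P$. The limiting coefficients and imputed values therefore change by $o(1)$ as $\delta\to0$. The limiting differences between the arms in the regressors, and in the missing rates, are $O(\delta)$. So using the original coefficients and imputed values in (1) changes its limit by $o(\delta)$.

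Given $B_i=k$ and $\Pi_i=u$, the mean of $g$ on the new record is
$$
E_kg-\tfrac12\delta E_kx-\tfrac12\delta(u-\pi)E_k|x| .
$$
Moreover, $E_{k1}\Pi-E_{k0}\Pi=E_k(\Pi-\pi)^2/(\pi\bar\pi)=1-\eta_k$. The outcome means are unchanged. Thus (1) converges to $\tau+b\delta+o(\delta)$, where
$$
b=\tfrac12\sum_kp_{[k]}(1-\eta_k)E_k|x|>0 .\qquad∎
$$

### A.3 Proof of Proposition 2

Let a tilde denote centering at the population stratum mean. The stratum-arm sums of $\tilde Y_i(a)$ and $\tilde X_{i,\mathrm{ccov}}$ are martingales of order $\sqrt n$. Together with (1) and Lemma 1, this gives
$$
\hat\tau_{\mathrm{ccov}}-\tau=\frac1n\sum_i\chi_i+o_p(n^{-1/2}),\qquad \chi=\psi-\frac{A-\pi}{\pi\bar\pi}\,\tilde X_{\mathrm{ccov}}^\top\beta_{B,\mathrm{ccov}} ,
$$
where the $\chi_i$ are martingale differences. By Assumption 2, $\sum_{i\in[k]}(A_i-\Pi_i)(1,U_{i,\mathrm{mim}}^\top)$ is also a martingale of order $\sqrt n$. This proves the first claim.

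Under Assumption 4, we may replace $\hat d_i$ by the value at unit $i$ of
$$
d_0=\tilde U_{\mathrm{mim}}^\top\beta_{B,\mathrm{mim}}-\tilde X_{\mathrm{ccov}}^\top\beta_{B,\mathrm{ccov}} ,
$$
with error $o_p(n^{-1/2})$ in the estimator. Lemma 1 and the martingale central limit theorem give asymptotic normality, with variance $E\{\chi-(A-\Pi)d_0/(\pi\bar\pi)\}^2$.

The values of $\chi$ at $A=1$ and $A=0$ differ by $(\tilde Y^\circ-\tilde X_{\mathrm{ccov}}^\top\beta_{B,\mathrm{ccov}})/(\pi\bar\pi)$. The within-stratum projection of this numerator on $\tilde U_{\mathrm{mim}}$ is $d_0$. Hence
$$
E\{\chi(A-\Pi)d_0\}=\eta Ed_0^2,\qquad E\{(A-\Pi)d_0\}^2=\eta\pi\bar\pi Ed_0^2 .
$$
The variance is therefore $\sigma^2_{\mathrm{ccov,ss}}-\eta Ed_0^2/(\pi\bar\pi)$. The same calculation with $\pi$ in place of $\Pi$ gives $\sigma^2_{\mathrm{mim,ss}}=\sigma^2_{\mathrm{ccov,ss}}-Ed_0^2/(\pi\bar\pi)$. ∎

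### A.4 Proof of Theorem 1

Fix a nonzero simple score $s$, and put $t=h/\sqrt n$. In the experiment $P_{n,h}$, draw $W_i\sim P_t$, then $M_i\sim\lambda_t(\cdot\mid W_i,\Pi_i)$, and then $A_i$ from the design. This is legitimate because $\Pi_i$ is known once $B_i$ is drawn. Assumption 2 holds. Assumption 1 holds for large $n$, because $(V,Y(a))$ has density $1+tf_a$. By (8),
$$
\tau_{n,h}=\tau+hE(\psi s)/\sqrt n .
$$

Given the observed past, $\Pi_i$ is constant on each event $\{B_i=k\}$. The assignment probabilities cancel from the likelihood ratio. By Lemma 4, the likelihood ratio of the observed data with respect to their law under $P$ is
$$
\prod_{i=1}^n(1+hs_i/\sqrt n),\qquad s_i=s_{A_i}(\Pi_i,U_i,Y_i).
$$

Under $P$, (7) gives $E(s_i\mid\mathcal F_{i-1},B_i,A_i)=E_{B_i}\bar f$, which has conditional mean zero given $\mathcal F_{i-1}$. Thus the $s_i$ are bounded martingale differences. Lemma 1 gives $n^{-1}\sum_is_i^2\xrightarrow{P}Es^2$. A Taylor expansion and the martingale central limit theorem now give local asymptotic normality with $J=Es^2$.

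In particular, the observed-data laws are contiguous. Assumption 3 is a tightness statement about observed variables, so it also holds under $P_{n,h}$.

Put $v_s=\{E(\psi s)\}^2/Es^2$. By Lemma 3 and (2), the supremum of $v_s$ over simple scores is $\sigma_G^2$. The minimax theorem with squared loss proves (i).

For (ii), let $\hat\tau$ be the midpoint of the interval. By contiguity, its scaled length tends to $2z\sigma$ under every $P_{n,h}$. Coverage then implies, for every $h$ and every $\delta>0$,
$$
\limsup_nP_{n,h}\{\sqrt n|\hat\tau-\tau_{n,h}|>z\sigma+\delta\}\le\alpha .
$$
The minimax theorem gives $P\{|N(0,v_s)|>z\sigma+\delta\}\le\alpha$. Letting $\delta\to0$ yields $\sigma^2\ge v_s$. Taking the supremum over $s$ completes the proof. ∎

### A.5 Proof of Theorem 2

Let $\psi_i$ and $c_i$ be the values of $\psi$ and $c$ at unit $i$, with the population centering constants. These constants do not depend on the missingness mechanism.

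Given $(\mathcal F_{i-1},B_i,A_i)$, the vector $W_i$ has its population law given $B_i$. Hence $\psi_i$, (C1) and (C2) are martingale differences. So is (C3), by Assumption 2. The vector $c_i$ has $O(\ell^2)$ entries, each bounded by one.

**Estimated constants.** By Lemma 1, every stratum-arm cell contains a fraction of the first $m$ units that is bounded away from zero, with probability tending to one. The estimated means of $Y$, $\varphi_j(V)$ and $\varphi_j(V,Y)$ have martingale numerators, so their errors are $\tilde O_p(n^{-1/2})$. The same rate follows for $\tilde\tau$. By Lemma 1, the estimated means of $\Pi^r$ have errors $\tilde O_p(n^{-\kappa})$. Therefore
$$
\max_i\big(|\hat\psi_i-\psi_i|+\|\hat c_i-c_i\|\big)=\tilde O_p(n^{-\kappa}).\tag{9}
$$

We also claim that
$$
\max_{t\le n}\Big\{\Big|\sum_{i\le t}(\hat\psi_i+\tilde\tau-\tau-\psi_i)\Big|+\Big\|\sum_{i\le t}(\hat c_i-c_i)\Big\|\Big\}=\tilde O_p(n^{1/2-\kappa}).\tag{10}
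$$
For the first sum and for (C1), the summand in stratum $k$ is $A_i-\pi$ times an estimation error of order $\tilde O_p(n^{-1/2})$. The partial sums of $A_i-\pi$ within a stratum are $\tilde O_p(n^{1-\kappa})$ by Lemma 1.

For (C2), write the variate within its cell as $x_iy_i$, where $x_i=\Pi_i^r-E_{ka}\Pi^r$. Its estimate is $(x_i-\delta_x)(y_i-\delta_y)$, with $\delta_x=\tilde O_p(n^{-\kappa})$ and $\delta_y=\tilde O_p(n^{-1/2})$. The summed error is
$$
-\delta_y\sum x_i-\delta_x\sum y_i+\delta_x\delta_y\sum1 .
$$
Uniformly in $t$, Lemma 1 gives $\sum x_i=\tilde O_p(n^{1-\kappa})$, and Doob's inequality gives $\sum y_i=\tilde O_p(n^{1/2})$. Family (C3) contains no estimated constants. This proves (10).

**Part (i).** Let $\hat v_0=m^{-1}\sum_{i\le m}\hat\psi_i^2$. By (9) and Lemma 1, the $\mathcal F_m$-measurable event
$$
\mathcal E=\{1/2\le\hat v_0/\sigma_B^2\le2\}
$$
has probability tending to one. Comparing $\hat\theta$ with $\theta=0$ shows that, on $\mathcal E$,
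$$
\|\hat\theta\|^2=O(\ell),\qquad \ell^{-1}\le\hat v=O(1),\qquad w^2=O(\ell),\tag{11}
$$
with deterministic constants.

Define
$$
\xi_i=\frac{I_{\mathcal E}}{\sqrt{n\hat v}}\Big\{I_{m<i\le N}\,(\psi_i-\hat\theta^\top c_i)+I_{i>n-m}\,w\psi_i\Big\}.
$$
The quantities $\hat\theta$ and $\hat v$ are $\mathcal F_m$-measurable, and $w$ is $\mathcal F_{n-m}$-measurable. The event $\{i\le N\}$ belongs to $\mathcal F_{i-1}$. Thus the $\xi_i$ are martingale differences. By (10) and (11),
$$
\frac{\sqrt n(\hat\tau_{\mathrm{eff}}-\tau)}{\hat\sigma}=\frac{n^*(\hat\tau_{\mathrm{eff}}-\tau)}{\sqrt{n\hat v}}=\sum_i\xi_i+o_p(1).
$$
The fourth-moment condition and (11) give $E\max_i\xi_i^2\le(\sum_iE\xi_i^4)^{1/2}\to0$.

The definitions of $N$ and $w$ imply
$$
n\hat v\le\sum_{m<i\le N}\hat e_i^2+w^2m\hat v_0\le n\hat v+\max_i\hat e_i^2 ,
$$
and $\max_i\hat e_i^2=\tilde O_p(n^{1/2})$. By (9), replacing $\hat e_i$ with $\psi_i-\hat\theta^\top c_i$ changes the sum of squares by $\tilde O_p(n^{1-\kappa})$. Lemma 1, applied to $\psi^2$, gives $\sum_{i>n-m}\psi_i^2=m\hat v_0\{1+o_p(1)\}$. Since $n\hat v\ge n/\ell$, it follows that $\sum_i\xi_i^2\xrightarrow{P}1$. The martingale central limit theorem gives the stated limit.

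For $t=\lceil n/\ell^5\rceil$, (11) and Markov's inequality give
$$
\sum_{m<i\le m+t}\hat e_i^2=O_p(t\ell^3)=o_p(n/\ell).
$$
Hence $N-m\ge t$ with probability tending to one, and $\hat\sigma=O_p(\ell^5)$.

**Part (ii).** Put $v(\theta)=E(\psi-\theta^\top c)^2$. Apply Lemma 1 to all pairwise products of the entries of $(\psi,c)$. Together with (9), this gives
$$
\sum_{i\le t}(\hat\psi_i-\theta^\top\hat c_i)^2=t\,v(\theta)+\tilde O_p(n^{1-\kappa}),\tag{12}
$$
uniformly over $t\le n$ and $\|\theta\|\le\ell$.

For every fixed $\theta$ with finitely many nonzero entries, Lemma 2 and (12) with $t=m$ give
$$
\sigma_G^2\le v(\hat\theta)\le\hat v+o_p(1)\le v(\theta)+o_p(1).
$$
By Lemma 2, $v(\theta)$ can be made arbitrarily close to $\sigma_G^2$. So both $\hat v$ and $v(\hat\theta)$ tend to $\sigma_G^2$ in probability.

Now (12) gives $\sum_{m<i\le t}\hat e_i^2=(t-m)\sigma_G^2+o_p(n)$, uniformly in $t$. Since $\sigma_G>0$, we obtain $N/n\xrightarrow{P}1$. By (11), $wm=o_p(n)$. Hence $n^*/n\xrightarrow{P}1$ and $\hat\sigma^2\xrightarrow{P}\sigma_G^2$. ∎

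### A.6 Proof of Theorem 3

**(i)** The difference $\psi-\psi_V$ is $A-\pi$ times a function of $V$, so it is orthogonal to $\mathcal T$ by (T1). Also
$$
\psi_V=\psi_U+\frac{(A-\pi)d}{\pi\bar\pi}.
$$
The function $\psi_U$ does not involve $\Pi$, and $E(\psi_U\mid\Pi,A,U)=\mu_1(U)-\mu_0(U)-\tau$. Hence $\psi_U\in\mathcal T$, and $\psi_U$ is orthogonal to $(A-\pi)d$ and to $(A-\Pi)d$. It follows that
$$
\sigma_G^2=\sigma_U^2+(\pi\bar\pi)^{-2}\,\big\|\mathrm{proj}_{\mathcal T}\{(A-\pi)d\}\big\|^2 .
$$

By (T3), $(A-\Pi)d\perp\mathcal T$. We may therefore replace $(A-\pi)d$ in this formula by $(\Pi-\pi)d$. Bounding the projection by the norm gives
$$
\sigma_U^2\le\sigma_G^2\le\sigma_U^2+\sum_kp_{[k]}(1-\eta_k)\gamma_k=\sigma_V^2-\sum_kp_{[k]}\eta_k\gamma_k .
$$
This proves both inequalities and the sufficiency of the condition for equality.

For necessity, let $d^*(V)$ be the value of $d$ on the blank record. It is square integrable by Assumption 4. Take the simple score with $f_1=f_0=0$ and $g_1(u)=g_0(u)=(u-\pi)\,\mathrm{sign}(d-d^*)$. Since $E(s\mid\Pi,A,V)=0$ and $d-d^*$ vanishes on blank records,
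$$
E\{(\Pi-\pi)d\,s\}=E\{(\Pi-\pi)(d-d^*)s\}=\pi\bar\pi\sum_kp_{[k]}(1-\eta_k)E_k|d-d^*| .
$$
If $\sigma_G^2=\sigma_U^2$, this quantity is zero. Then $d=d^*(V)$ in every stratum with $\eta_k<1$. Because $E(d\mid V)=0$, we get $\gamma_k=0$ in those strata.

**(ii)** Fix a simple score $s$, and define
$$
J_k(u)=\min_{v\in[0,1]}\big\{uE_ks_1(v)^2+(1-u)E_ks_0(v)^2\big\}.
$$
This function is continuous, and it is concave as a minimum of affine functions. Let $v_k(u)$ be the smallest minimizer, which is measurable in $u$.

Use primes for the reference unit under $G'$. By (7), $s'=s_A\{v_B(\Pi)\}$ belongs to $\mathcal T'$. It has the same $f_a$ as $s$, so the calculation giving (8) shows that $E'(\psi s')=E(\psi s)$. Moreover,
$$
E's'^2=\sum_kp_{[k]}\int J_k\,dG_k'\le\sum_kp_{[k]}\int J_k\,dG_k\le Es^2 .
$$
The claim follows from (2) and Lemma 3.

**(iii)** The criterion in (3) is a continuous convex quadratic in $f$. It is unchanged when a function of $V$ is added to $f$, and it is coercive on $\{f:E(f\mid V)=0\}$. So a minimizer $f$ exists. Put
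$$
x=\frac{f-E(f\mid U)}{\eta_B},\qquad y=\frac{Y(0)-f-E\{Y(0)-f\mid V\}}{1-\eta_B}.
$$
The first-order condition is $E\{x\mid V,Y(0)\}=y$. Since $Y(0)=Y-\tau A$, the quantity
$$
s=\frac{(A-\Pi)x+(\Pi-\pi)y}{\pi\bar\pi}
$$
is a function of $(\Pi,A,U,Y)$. We show that it is the projection of $\psi$ on $\mathcal T$.

We have $E(s\mid\Pi,A,U)=(\Pi-\pi)E(y\mid U)/(\pi\bar\pi)$, which gives (T3). The first-order condition gives $E(s\mid\Pi,A,V,Y)=(A-\pi)y/(\pi\bar\pi)$. This implies (T2), and it implies (T1) because $E(y\mid V)=0$. So $s\in\mathcal T$.

Let $s'\in\mathcal T$. Write $E(s'\mid\Pi,A,V,Y)=f_A'(V,Y(0))$ and $\Delta=f_1'-f_0'$, so that $E(\Delta\mid V)=0$. Under a constant effect, $\psi=(A-\pi)\{Y(0)-\mu_0(B)\}/(\pi\bar\pi)$. Hence $E(\psi s')=E\{Y(0)\Delta\}$.

By (T3), the term $E(f\mid U)$ in $x$ contributes nothing to $E\{(A-\Pi)xs'\}$. Therefore
$$
E\{(A-\Pi)xs'\}=E\{\Pi(1-\Pi)f\Delta/\eta_B\}=\pi\bar\pi\,E(f\Delta),
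$$
$$
E\{(\Pi-\pi)ys'\}=E\{(\Pi-\pi)^2y\Delta\}=\pi\bar\pi\,E[\{Y(0)-f\}\Delta].
$$
Adding these gives $E(ss')=E(\psi s')$, so $s$ is the projection. Its two terms are orthogonal, and hence
$$
\sigma_G^2=Es^2=\frac{E\{\eta_Bx^2+(1-\eta_B)y^2\}}{\pi\bar\pi},
$$
which is (3).

Finally, let $\eta_k=\eta$ and take $f=tY(0)$. The criterion, divided by $\pi\bar\pi$, becomes $t^2\sigma_U^2/\eta+(1-t)^2\sigma_V^2/(1-\eta)$. Minimizing over $t$ gives (4). If $V$ is constant and $Y(0)$ is binary, every $f$ has this form up to a constant, so equality holds. ∎
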